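# Stochastic Mixing Learns Every VC Class Under Lipschitz Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned policy changes the distribution on which it is tested. Stochastic mixing algorithms such as SMILe rely on the fact that a small change of policy causes only a small change of distribution. We determine what this fact alone makes possible. Suppose there are finitely many actions, and the data distribution is an unknown $L$-Lipschitz function of the deployed randomized policy, from the uniform distance to total variation. We show that, for every $L$, every class of finite VC dimension can be learned by mixing the outputs of an empirical risk minimizer. As in DAgger, regret is measured against the best member of the class on the data that the learner induces. When imitating an expert in the class, this is the learner's own error rate.

We also find the optimal rate. For $L\ge1$ and every class of finite VC dimension and infinite Littlestone dimension, the minimax regret after $n$ samples is $\Theta(\min\{1,L\,2^{-\log^*n}\})$, with constants depending on the class. Each halving of the regret thus costs one more exponentiation of the sample size. The lower bound holds even when a noiseless expert in the class can be mixed into the deployed policies. In contrast, polynomially many samples suffice when the expert is in the class and the system is Lipschitz in the actions taken at the states it visits.

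## 1 INTRODUCTION

In imitation learning, the states on which a policy is tested depend on the policy. The same happens whenever a classifier alters the behavior of those it classifies, a situation now called performative prediction (Perdomo 2020). Without such feedback, the learnable classes are those of finite VC dimension. With feedback, the training data we need come from a policy we do not yet have.

Ross and Bagnell (Ross 2010) addressed this circularity with two reductions to supervised learning. Forward training uses the order of the time steps and fits one classifier to each. SMILe, which builds on Conservative Policy Iteration (Kakade 2002) and SEARN (Daumé 2009), returns a stationary policy. It rests on a more general principle: randomization lets us move a policy by a small amount, and the state distribution then moves by a small amount. The analysis of SMILe, however, also uses the sequential structure of the task. This leaves a basic question about the principle itself. *Is Lipschitz feedback enough to learn everything that can be learned without feedback, and at what cost?*

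Later guarantees need other assumptions. DAgger (Ross 2011) and its performative counterpart (Farina 2026a) handle arbitrary feedback, but they need a no-regret online learner. For classification this requires finite Littlestone dimension (Littlestone 1988), which excludes halfspaces and even thresholds on a line. Other results assume a loss that is convex in the parameters (Farina 2026b), strong convexity together with weak feedback (Perdomo 2020), or shifts of a prescribed form (Kirev 2025). Smoothed online learning reaches all VC classes by restricting which distributions can occur (Haghtalab 2021, Blanchard 2026). A Lipschitz condition restricts only how fast the distribution responds to the policy.

We answer both parts of the question for finite action sets, under the notion of regret used by DAgger. Every VC class is learnable under Lipschitz feedback of any strength. For every VC class that is not online learnable, the optimal rate is $2^{-\log^*n}$, and this remains the rate for any fixed positive Lipschitz constant, however small. Mixing is essential, since learners confined to deterministic policies cannot learn these classes at all. Slow change therefore suffices for learnability, but it cannot by itself give an efficient reduction.

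After introducing notation, we show why retraining without mixing fails. We then present an algorithm in the style of double oracle methods (McMahan 2003). Assos et al. (Assos 2023) prove that such methods terminate under finite threshold dimension, which is equivalent to finite Littlestone dimension. We replace that assumption by a connection to a problem from differential privacy: choosing a point between the extremes of a data set in a stable way. The matching lower bound uses the same connection in reverse. Our two lemmas on this problem adapt recursions of Beimel (2013), Bun (2015) and Cohen (2023); the last of these proved bounds of order $2^{\log^*N}$, up to lower-order factors, for private quasi-concave optimization. Finally, we identify a stronger property, enjoyed by finite-horizon tasks, under which an expert in the class can be imitated with polynomially many samples.

## 2 PRELIMINARIES

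We consider a countable set of states and $A\ge2$ actions, with $A$ finite. A policy $\pi$ assigns a distribution $\pi_s$ over actions to each state $s$. The distance between policies is $\|\pi-\pi'\|=\sup_s\mathrm{TV}(\pi_s,\pi'_s)$, where TV denotes total variation. Let $\Pi$ be a nonempty class of deterministic policies, and let $\mathrm{conv}(\Pi)$ be the set of its finite stochastic mixtures.

A *system* assigns to every policy $\pi$ a distribution $D_\pi$ over pairs $(s,c)$, where $c\in[0,1]^A$ gives the cost of each action. We write $d_\pi$ for the distribution of $s$. The system is *$L$-sensitive* if
$$\mathrm{TV}(D_\pi,D_{\pi'})\le L\,\|\pi-\pi'\|\qquad\text{for all }\pi,\pi'.$$
In an *imitation system*, $c(a)=I(a\ne\pi^*(s))$ for a deterministic expert $\pi^*$. The state frequencies of a $T$-step task give a $T$-sensitive imitation system, as one sees by coupling two runs until their actions differ. The definition also covers feedback that has no time order, such as a population responding to a published policy.

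The loss of $\pi'$ on the data induced by $\pi$ is $\ell(\pi';\pi)=\mathbb E_{(s,c)\sim D_\pi}\mathbb E_{a\sim\pi'_s}[c(a)]$. A learner with $n$ samples adaptively deploys $n$ policies and sees one draw from the distribution of each. It returns a finitely supported distribution $\sigma$ over policies, whose regret is
$$\mathcal R(\sigma)=\mathbb E_{\pi\sim\sigma}\,\ell(\pi;\pi)-\inf_{h\in\Pi}\mathbb E_{\pi\sim\sigma}\,\ell(h;\pi).$$
This is the quantity that DAgger controls, also called mixed performative stability (Farina 2026a). The comparator is evaluated on the learner's data, and not on the data it would itself induce. In an imitation system with $\pi^*\in\Pi$, the second term vanishes and $\mathcal R$ is the learner's error rate on its own states. Let $\mathcal R_n(\Pi,L)$ be the infimum over learners of the worst expected regret over $L$-sensitive systems.

Let $V$ be the VC dimension of the functions $(s,a)\mapsto I(h(s)=a)$ for $h\in\Pi$. For two actions this is the usual VC dimension. We call $\Pi$ a VC class if $V<\infty$. The dual dimension $V^*$ is the largest number of these functions that jointly take every possible binary pattern. It satisfies $V^*<2^{V+1}$ and $V<2^{V^*+1}$ (Assouad 1983). Throughout, we set
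$$r=V^*+1,\qquad \rho=Ar.$$

The Littlestone dimension is the largest depth of a complete binary tree of the following kind. Each internal node carries a state, its two outgoing edges carry different actions, and every path from the root agrees with some $h\in\Pi$.

Finally, $[N]=\{0,\dots,N-1\}$. We set $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$ and $\log^*n=\min\{k:\mathrm{tow}(k)\ge n\}$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

### 2.1 RETRAINING WITHOUT MIXING

The simplest response to feedback is to deploy a classifier, collect data and train another classifier. No rule of this kind succeeds in general, and neither does averaging a fixed number of classifiers.

**Theorem 2.1.** *Let $\Pi$ have infinite Littlestone dimension and let $L>0$. Suppose a learner only deploys and returns policies whose action probabilities are multiples of $1/K$. Then for every $n$, some $L$-sensitive imitation system with $\pi^*\in\Pi$ gives it expected regret at least $\frac13\min\{1,\frac L{2K}\}$. (Proof in Supplementary Material)*

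Intuitively, such policies are far apart, so the system can respond to each one separately. It can always move to states just beyond those the learner has mastered. To benefit from sensitivity, the learner must deploy policies that are close together and whose knowledge has no sharp boundary.

## 3 POOLED MIXING ALGORITHM

Our algorithm keeps a list of policies $w_1,w_2,\dots$ in $\mathrm{conv}(\Pi)$ and deploys a pool of averages of them. Terms in an average may repeat. At each iteration, it runs multiplicative weights over the pool against a supervised learner. This produces either a distribution over the pool with small regret, or one new policy that improves on *every* member of the pool on that member's own data. In the second case the new policy joins the list.

The details are in Algorithm 3.1. The $i$-th policy deployed receives
$$m_i=\left\lceil C\big(A^2(V+1)+\ln(2i^2/\epsilon)\big)/\epsilon^2\right\rceil$$
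samples, which define its empirical loss $\hat\ell(\cdot\,;\pi)$.

> Initialize $w_1$ to any member of $\Pi$.
> **for** $j=1,2,\dots$ **do**
> &emsp;Let $P_j$ be the set of averages of at most $j$ terms from $w_1,\dots,w_j$.
> &emsp;Deploy each new $\pi\in P_j$ to get $\hat\ell(\cdot\,;\pi)$.
> &emsp;Let $\sigma$ be uniform on $P_j$.
> &emsp;**for** $t=1$ **to** $\lceil200j/\epsilon^2\rceil$ **do**
> &emsp;&emsp;Train $h_t=\operatorname{argmin}_{h\in\Pi}\mathbb E_{\pi\sim\sigma}\,\hat\ell(h;\pi)$.
> &emsp;&emsp;Let $\Gamma_t(\pi)=\hat\ell(\pi;\pi)-\hat\ell(h_t;\pi)$.
> &emsp;&emsp;**if** $\mathbb E_{\sigma}\Gamma_t\le3\epsilon/4$, **return** $\sigma$ and $\hat\pi=\operatorname{argmin}_{\pi\in P_j}\hat\ell(\pi;\pi)$.
> &emsp;&emsp;Multiply each $\sigma(\pi)$ by $\exp(-\epsilon\,\Gamma_t(\pi)/8)$ and normalize.
> &emsp;**end for**
> &emsp;Let $w_{j+1}$ be the average of the $h_t$.
> **end for**

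Algorithm 3.1: The Pooled Mixing Algorithm.

The difficulty is to show that the algorithm stops. If it does not, the system must keep showing states on which a later policy improves on an average of earlier ones. We will see that the system must then locate a position in the list between the oldest and the newest term of the average. Moreover, its choice must barely change when the terms shift slightly. The first lemma shows that this is impossible in a long list.

Call two multisets of integers of equal size *adjacent* if, for every $x$, their numbers of elements at most $x$ differ by at most one. This is a multiset form of the interlacing relation of Kalton (2007). The *hull* of a multiset $Z$ is the interval $[\min Z,\max Z]$. Let $N_0=8$ and $N_{k+1}=N_k^{N_k}$.

**Lemma 3.1.** *Assign a distribution $\nu_Z$ on $[N_k]$ to each multiset $Z$ of $2^k$ elements of $[N_k]$. If $\mathrm{TV}(\nu_Z,\nu_{Z'})\le\lambda$ for all adjacent $Z,Z'$, then some $Z$ has $\nu_Z(\mathrm{hull}\,Z)\le\lambda+\frac12$. (Proof in Supplementary Material)*

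To apply this lemma, we need adjacent multisets to give nearby averages. This fails for arbitrary lists, because the action at a state may oscillate along the list. In a VC class we can remove the oscillation by passing to a subsequence.

**Lemma 3.2.** *Let $\Pi$ be a VC class and let $K,N\ge1$ be integers. There is an $M$ with $\log^*M\le\log^*\max\{N,K,\rho\}+O(r)$ such that the following holds. Every sequence of $M$ policies in $\mathrm{conv}(\Pi)$ has a subsequence $v_0,\dots,v_N$ with approximations $\tilde v_0,\dots,\tilde v_N$ satisfying $\|v_j-\tilde v_j\|\le1/K$ and*
$$\sum_{j\in[N]}\mathrm{TV}\big((\tilde v_j)_s,(\tilde v_{j+1})_s\big)\le\rho\qquad\text{for every state }s.$$
*(Proof in Supplementary Material)*

The proof combines sparsification through the dual dimension, as in Moran (2016), with the bounded alternation argument of model theory (Simon 2015). Together, the two lemmas limit how long improvement can continue.

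**Lemma 3.3.** *Let $\Pi$ be a VC class, let the system be $L$-sensitive with $L\ge1$, and let $0<\gamma\le1$. Let $K$ be the least power of two exceeding $40L\rho^2/\gamma$. There is an $M$ with $\log^*M\le\log_2K+O(r)$ such that no sequence $w_1,\dots,w_M$ in $\mathrm{conv}(\Pi)$ satisfies*
$$\ell(w_j;\pi)\le\ell(\pi;\pi)-\gamma$$
*for every $j$ and every average $\pi$ of $K$ terms from $w_1,\dots,w_{j-1}$. (Proof in Supplementary Material)*

This gives our main guarantee.

**Theorem 3.1.** *Let $\Pi$ be a VC class, let the system be $L$-sensitive with $L\ge1$, and let $0<\epsilon<1$. With probability at least $1-\epsilon$, Algorithm 3.1 stops after $n$ samples, where*
$$\log^*n\le\log_2(A^2L/\epsilon)+O(r),$$
*and its output satisfies*
$$\mathcal R(\sigma)\le\epsilon,\qquad \ell(\hat\pi;\hat\pi)\le\inf_{h\in\Pi}\mathbb E_{\pi\sim\sigma}\,\ell(h;\pi)+\epsilon.$$
*Consequently, $\mathcal R_n(\Pi,L)\le A^2\,2^{O(r)}L\,2^{-\log^*n}$ for all $n\ge1$. (Proof in Supplementary Material)*

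In particular, when imitating an expert in $\Pi$, the single stationary policy $\hat\pi$ has error at most $\epsilon$ on its own states. The algorithm accesses $\Pi$ only through empirical risk minimization. It does not need to know $L$, and the same proof shows that it succeeds, with a finite sample bound, on every uniformly continuous system.

## 4 THE PRICE OF SLOW CHANGE

The sample size in Theorem 3.1 is a tower of exponentials. We now show that the tower is necessary and that its height is correct, up to an additive constant depending on the class. The hard system is built from a converse to Lemma 3.1.

A *selector* on $[N]$ maps each distribution $P$ on $[N]$ to a distribution $\Phi(P)$ on the hull of the support of $P$. Let $\Delta(P,Q)$ be the largest absolute difference between the cumulative distribution functions of $P$ and $Q$.

**Lemma 4.1.** *If $N\le\mathrm{tow}(k)+2$, there is a selector on $[N]$ with $\mathrm{TV}(\Phi(P),\Phi(Q))\le708\cdot2^k\,\Delta(P,Q)$ for all $P,Q$. (Proof in Supplementary Material)*

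SMILe and DAgger can execute the expert during training, and our lower bound allows this. An *assisted learner* may deploy any rule $g(\cdot\mid s,y)$ that chooses an action after seeing the state $s$ and the expert's action $y$. The system responds to the resulting policy, $\pi_s=g(\cdot\mid s,\pi^*(s))$. This includes every stochastic mixture of the expert with learned policies. In addition to its $n$ samples, the learner may query the expert at $n$ states of its choice. The policies it returns may not use the expert.

**Theorem 4.1.** *Let $\Pi$ have infinite Littlestone dimension, let $L>0$ and let $n\ge1$. For every assisted learner with $n$ samples, some $L$-sensitive imitation system with $\pi^*\in\Pi$ gives*
$$\mathbb E\,\mathcal R(\sigma)\ge\frac1{11}\min\Big\{1,\ \frac{L}{7100}\,2^{-\log^*n}\Big\}.$$
*(Proof in Supplementary Material)*

Intuitively, the system holds a hidden sequence of tests, placed at finer and finer scales around the expert's decision boundary. It uses the selector to show a test that the policy fails, without ever going beyond the first test the learner has not seen. Each sample then reveals at most one new test. Executing the expert does not help, because the learner cannot tell the unseen scales apart.

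Theorems 3.1 and 4.1, with the trivial bound $\mathcal R\le1$, give the optimal rate.

**Corollary 4.1.** *Let $\Pi$ be a VC class of infinite Littlestone dimension. There are an absolute constant $c>0$ and a constant $C_\Pi$ such that, for all $n\ge1$ and $L\ge1$,*
$$c\,\min\{1,L\,2^{-\log^*n}\}\ \le\ \mathcal R_n(\Pi,L)\ \le\ C_\Pi\min\{1,L\,2^{-\log^*n}\}.$$

**Three Regimes.** The other two cases follow from known results. If the Littlestone dimension is finite, online learning gives regret of order $n^{-1/2}$, up to logarithms, on every system (Ross 2011, Daniely 2015, Rakhlin 2015). If $V$ is infinite, learning fails even without feedback. Corollary 4.1 covers every remaining class, and shows that all of them have the same rate.

**Weak Feedback.** For $0<L<1$, Theorem 4.1 applies as stated and Theorem 3.1 applies with $L=1$. The rate is therefore still $2^{-\log^*n}$, with constants depending on $L$. Thresholds can be learned from a noiseless expert at rate $1/n$ when $L=0$, but no positive value of $L$ preserves any polynomial rate.

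## 5 AN EFFICIENT REDUCTION UNDER LOCAL FEEDBACK

The hard system reacts to what the policy would do in states that it does not show. A $T$-step task cannot do this. Call an imitation system *locally $L$-sensitive* if
$$\mathrm{TV}(d_\pi,d_{\pi'})\le L\,\mathbb E_{s\sim d_\pi}\mathrm{TV}(\pi_s,\pi'_s)\qquad\text{for all }\pi,\pi'.$$
The coupling of Section 2 gives this condition with $L=T$. Under it, plain retraining on aggregated data works without online learnability or time steps, and without executing the expert.

**Theorem 5.1.** *Consider a locally $L$-sensitive imitation system, and let $\kappa=\epsilon/(2L+2)$ with $0<\epsilon<1$. Let $h_1,h_2,\dots$ be deterministic policies such that $\sum_{i<j}\ell(h_j;h_i)\le\kappa^2/2$ for every $j\le\lceil2/\kappa\rceil$. Then $\ell(h_j;h_j)\le\epsilon$ for some $j\le\lceil2/\kappa\rceil$. (Proof in Supplementary Material)*

The proof is a distributional form of the argument that bounds decision tree depth by certificate size times block sensitivity (Beals 2001). Every unsuccessful round exposes a new part of the expert's state distribution.

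**Sample Complexity.** Suppose $\pi^*\in\Pi$. In each round, collect $\tilde O((V+1)/\kappa^3)$ samples, and let the next policy be any member of $\Pi$ consistent with all the data. With high probability, every consistent policy has error at most $\kappa^3/4$ on each earlier distribution (Blumer 1989), so the hypothesis of the theorem holds. Validation then picks an iterate with error at most $2\epsilon$. The total is $\tilde O((V+1)(L+1)^4/\epsilon^4)$ samples.

## 6 CONCLUSION

With finitely many actions, Lipschitz feedback does not change which classes can be learned: they are still the VC classes, and stochastic mixing learns them all. It does change the cost, from polynomial to a tower of height about $\log_2(L/\epsilon)$, exactly when the class is not online learnable. A reduction that is efficient for all VC classes must therefore use more than sensitivity. When the expert is in the class, locality is enough.

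Our lower bound concerns general Lipschitz systems and does not apply to tasks of horizon $L$. Our regret measures stability, and does not compare the learner with other policies on the distributions they would induce. We leave open the correct dependence of $C_\Pi$ on the dimension, and whether locality gives polynomial sample complexity when the expert lies outside the class.

## References

N. Alon, R. Livni, M. Malliaris and S. Moran (2019). Private PAC learning implies finite Littlestone dimension. In *STOC*.

A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson (2023). Online learning and solving infinite games with an ERM oracle. In *COLT*.

P. Assouad (1983). Densité et dimension. *Annales de l'Institut Fourier*.

R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf (2001). Quantum lower bounds by polynomials. *JACM*.

A. Beimel, K. Nissim and U. Stemmer (2013). Private learning and sanitization: pure vs. approximate differential privacy. In *APPROX-RANDOM*.

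M. Blanchard, A. Shetty and A. Rakhlin (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik-Chervonenkis dimension. *JACM*.

M. Bun, K. Nissim, U. Stemmer and S. Vadhan (2015). Differentially private release and learning of threshold functions. In *FOCS*.

N. Cesa-Bianchi and G. Lugosi (2006). Prediction, Learning, and Games. Cambridge University Press.

E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer (2023). Õptimal differentially private learning of thresholds and quasi-concave optimization. In *STOC*.

A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz (2015). Multiclass learnability and the ERM principle. *JMLR*.

H. Daumé, J. Langford and D. Marcu (2009). Search-based structured prediction. *Machine Learning*.

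P. Erdős and R. Rado (1952). Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*

G. Farina and J. C. Perdomo (2026a). The stability of online algorithms in performative prediction. arXiv:2602.24207.

G. Farina and J. C. Perdomo (2026b). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

N. Haghtalab, T. Roughgarden and A. Shetty (2021). Smoothed analysis with adaptive adversaries. In *FOCS*.

S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. In *ICML*.

N. J. Kalton (2007). Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics*.

I. Kirev, L. Baltadzhiev and N. Konstantinov (2025). PAC learnability in the presence of performativity. arXiv:2510.08335.

N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.

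H. B. McMahan, G. Gordon and A. Blum (2003). Planning in the presence of cost functions controlled by an adversary. In *ICML*.

S. Moran and A. Yehudayoff (2016). Sample compression schemes for VC classes. *JACM*.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt (2020). Performative prediction. In *ICML*.

A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*.

S. Ross and J. A. Bagnell (2010). Efficient reductions for imitation learning. In *AISTATS*.

S. Ross, G. Gordon and J. A. Bagnell (2011). A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*.

P. Simon (2015). A Guide to NIP Theories. Cambridge University Press.

R. Vershynin (2018). High-Dimensional Probability. Cambridge University Press.

## SUPPLEMENTARY MATERIAL

We use four published facts.

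**(F1)** For a class of binary functions of VC dimension $v$ and $m$ i.i.d. samples, the Rademacher average and the expected largest deviation of empirical means are both at most $C\sqrt{v/m}$ (Vershynin 2018).

**(F2)** Multiplicative weights with rate $\eta$, run on $p$ options with losses in $[-1,1]$ for $t$ rounds, has average regret at most $\frac{\ln p}{\eta t}+\frac\eta2$ (Cesa-Bianchi 2006).

**(F3)** For all $r,\chi,N$ there is an $M$ with $\log^*M\le\log^*\max\{r,\chi,N\}+O(r)$ such that every $\chi$-coloring of the $r$-subsets of $M$ points is constant on the $r$-subsets of some $N$ points (Erdős 1952).

**(F4)** A binary class of infinite Littlestone dimension contains, for every $m$, functions $f_1,\dots,f_m$ for which there are points $x_1,\dots,x_m$ with $f_i(x_j)=I(j\le i)$. This is due to Shelah and Hodges; see Alon (2019).

We write $\mathrm{clip}(x)=\min\{1,\max\{0,x\}\}$. For nonzero nonnegative vectors $u,u'$, the triangle inequality gives
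$$\mathrm{TV}\Big(\frac u{\|u\|_1},\frac{u'}{\|u'\|_1}\Big)\le\frac{\|u-u'\|_1}{\|u\|_1}.\tag{1}$$

### Proof of Lemma 3.1

We prove by induction the bound $\lambda+\delta_k$, where $\delta_k=\frac18+\sum_{i<k}1/N_i<\frac12$.

For $k=0$, all singletons are adjacent. Some $x$ has $\nu_{\{0\}}(x)\le\frac18$, and so $\nu_{\{x\}}(x)\le\lambda+\frac18$.

For the step from $k$ to $k+1$, let $N=N_k$. Identify $[N^N]$ with the strings of length $N$ over $N$ letters, in lexicographic order. For a string $y$ and $i\in[N]$, the strings that share their first $i$ letters with $y$ form an interval $[l_i,u_i]$. These intervals contain $y$ and shrink as $i$ grows. For a multiset $Z$ of $2^k$ elements of $[N]$, let $S(y,Z)$ be the multiset of the $2^{k+1}$ endpoints $l_i,u_i$ with $i\in Z$.

If $Z,Z'$ are adjacent, so are $S(y,Z),S(y,Z')$. Indeed, for $x<y$, the endpoints at most $x$ are the $l_i$ with $i$ in a fixed initial segment of $[N]$. For $x\ge y$, the endpoints greater than $x$ are the $u_i$ with $i$ in a fixed initial segment.

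Define $\nu'_Z$ as follows. Draw $y$ uniformly, then draw $x\sim\nu_{S(y,Z)}$. Let $p$ be the length of their longest common prefix, and output $\min\{p,N-1\}$. For adjacent $Z,Z'$, the distributions $\nu'_Z$ and $\nu'_{Z'}$ are within $\lambda$. By induction, some $Z$ has $\nu'_Z(\mathrm{hull}\,Z)\le\lambda+\delta_k$.

For this $Z$, the point $x$ lies in the hull of $S(y,Z)$ exactly when $p\ge\min Z$. The multiset $S(y,Z)$ depends only on the first $\max Z$ letters of $y$. The next letter of $y$ is therefore independent of $x$, and $\Pr(p>\max Z)\le1/N$. Hence
$$\mathbb E_y\,\nu_{S(y,Z)}\big(\mathrm{hull}\,S(y,Z)\big)\le\lambda+\delta_k+1/N=\lambda+\delta_{k+1},$$
and some $y$ satisfies this bound. ∎

### Proof of Lemma 3.2

Let the sequence be $w_1,\dots,w_M$. Regard each $w_j$ as a distribution on $\Pi$. The sets $\{h:h(s)=a\}$ form a family of VC dimension $V^*$. By (F1), for $B=\lceil CA^2rK^2\rceil$ there are $h_{j,1},\dots,h_{j,B}\in\Pi$ whose average $\tilde w_j$ matches every action probability of $w_j$ to within $1/(AK)$. Thus $\|w_j-\tilde w_j\|\le1/K$.

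Fix $b\le B$ and indices $j_1<\dots<j_r$. Since $r>V^*$, some pattern in $\{0,1\}^r$ differs from $(I(h_{j_i,b}(s)=a))_{i=1}^r$ for every pair $(s,a)$. Choose one such pattern for each $b$, and color $\{j_1,\dots,j_r\}$ with the list of these $B$ patterns. There are at most $2^{rB}\le2^{C\rho^2K^2}$ colors. By (F3), an $M$ of the stated size gives $N+1$ indices on which the color is constant. These indices define $v_j$ and $\tilde v_j$.

Fix $b$, $s$ and $a$. Along the chosen indices, the binary sequence $I(h_{j,b}(s)=a)$ has fewer than $2r$ runs. Otherwise it would contain every pattern of length $r$ as a subsequence, including the pattern that the color excludes.

Each change in the action $h_{j,b}(s)$ changes two of these $A$ binary sequences. The action therefore changes at most $Ar=\rho$ times. Averaging over $b$ proves the claim. ∎

### Proof of Lemma 3.3

Write $2K=2^k$ and $N=N_k$. Since $N_0^3\le\mathrm{tow}(4)$ and $N_{i+1}^3\le2^{N_i^3}$, we have $\log^*N\le k+4$. Also $\rho\le K$. The $M$ of Lemma 3.2 therefore has the stated size.

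Suppose an improving sequence of length $M$ exists, and extract $v_j$ and $\tilde v_j$ by Lemma 3.2. For a multiset $Y$ in $[N]$, let $F_Y(j)$ be the fraction of its elements that are at most $j$. Let $v_Y$ and $\tilde v_Y$ be the averages of $v_i$ and $\tilde v_i$ over $i\in Y$. Summation by parts gives, for $\max Y\le b\le N-1$,
$$\tilde v_{b+1}-\tilde v_Y=\sum_{j\le b}F_Y(j)\,(\tilde v_{j+1}-\tilde v_j).\tag{2}$$
For $Y$ of size $K$, define a vector on $[N]$ by
$$\mu_Y(j)=\mathbb E_{s\sim d_{v_Y}}\mathrm{TV}\big((\tilde v_j)_s,(\tilde v_{j+1})_s\big).$$
By Lemma 3.2, $\|\mu_Y\|_1\le\rho$.

*Stability.* Let $Y,Y'$ be adjacent. Equation (2) with $b=N-1$ gives $\|\tilde v_Y-\tilde v_{Y'}\|\le\rho/K$. Hence $\|v_Y-v_{Y'}\|\le(\rho+2)/K\le2\rho/K$. For any choice of signs, the function $s\mapsto\sum_j\pm\mathrm{TV}((\tilde v_j)_s,(\tilde v_{j+1})_s)$ takes values in $[-\rho,\rho]$. Sensitivity therefore gives
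$$\|\mu_Y-\mu_{Y'}\|_1\le2\rho\,\mathrm{TV}(d_{v_Y},d_{v_{Y'}})\le4L\rho^2/K.\tag{3}$$

*Mass in the hull.* Let $b=\max Y$. The policy $v_{b+1}$ improves on $v_Y$ by at least $\gamma$ under $D_{v_Y}$. Costs lie in $[0,1]$, so (2) implies
$$\gamma\le\frac2K+\sum_{j\le b}F_Y(j)\,\mu_Y(j).\tag{4}$$

*Contradiction.* For a multiset $Z$ of size $2K$, let $Y$ consist of its $K$ smallest elements. If $Z,Z'$ are adjacent, so are the corresponding $Y,Y'$. Set
$$\phi_Z(j)=\min\{F_Z(j),\,1-F_Z(j-1)\},\qquad u_Z(j)=\phi_Z(j)\,\mu_Y(j).$$
The vector $u_Z$ is supported on the hull of $Z$. For $j\le\max Y$, we have $F_Z(j)\ge F_Y(j)/2$ and $1-F_Z(j-1)\ge\frac12$, so $\phi_Z(j)\ge F_Y(j)/2$. Since $K\ge4/\gamma$, inequality (4) gives $\|u_Z\|_1\ge\gamma/4$.

For adjacent $Z,Z'$, we have $|\phi_Z-\phi_{Z'}|\le1/(2K)$. Together with (3), this gives
$$\|u_Z-u_{Z'}\|_1\le\frac{4L\rho^2}K+\frac\rho{2K}\le\frac{5L\rho^2}K.$$
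By (1), the distributions $\nu_Z=u_Z/\|u_Z\|_1$ satisfy the hypothesis of Lemma 3.1 with $\lambda=20L\rho^2/(\gamma K)<\frac12$. But each gives mass one to its hull, contradicting that lemma. ∎

If the system is only uniformly continuous, the middle term of (3) still tends to zero uniformly as $K$ grows. The same contradiction then follows for large enough $K$.

### Proof of Theorem 3.1

Write $c(h(s))=\sum_ac(a)I(h(s)=a)$. By (F1) and the contraction inequality, this loss class has Rademacher average at most $CA\sqrt{V/m}$ on $m$ samples. Given the past, each batch is i.i.d. By McDiarmid's inequality, the $i$-th deployed policy $\pi$ satisfies
$$\sup_{w\in\mathrm{conv}(\Pi)}|\hat\ell(w;\pi)-\ell(w;\pi)|\le\epsilon/16$$
except with probability $\epsilon/(2i^2)$. With probability at least $1-\epsilon$ this holds for all $i$, and we assume that it does.

Suppose the algorithm returns. Since $h_t$ minimizes the weighted empirical loss, $\mathcal R(\sigma)\le3\epsilon/4+\epsilon/8$. Also $\hat\ell(\hat\pi;\hat\pi)\le\mathbb E_{\pi\sim\sigma}\hat\ell(\pi;\pi)$, which gives the bound for $\hat\pi$ in the same way.

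Suppose instead that iteration $j$ ends without returning. We have $|P_j|\le\binom{2j}j\le4^j$, so (F2) bounds the average regret of the inner loop by $\epsilon/8$. For every $\pi\in P_j$, the average of $\Gamma_t(\pi)$ is then at least $5\epsilon/8$. Therefore
$$\ell(w_{j+1};\pi)\le\ell(\pi;\pi)-\epsilon/2\qquad\text{for all }\pi\in P_j.$$

Take $K$ and $M$ from Lemma 3.3 with $\gamma=\epsilon/2$. For $j\ge K$, the pool $P_j$ contains all averages of $K$ terms from $w_1,\dots,w_j$. Applying the lemma to $w_K,w_{K+1},\dots$ shows that the algorithm returns by iteration $K+M$.

The pools are nested, so at most $4^{K+M}$ policies are deployed. Since $A,r,1/\epsilon\le K$ and $V<2^r$, the total number of samples satisfies
$$\log^*n\le\log^*\max\{K,M\}+O(1)\le\log_2K+O(r).$$
Substituting $K\le160LA^2r^2/\epsilon$ proves the sample bound.

Finally, given a budget $n$, set $\epsilon=A^22^{Cr}L\,2^{-\log^*n}$ with $C$ sufficiently large. If $\epsilon\ge1$, the claimed bound is trivial. Otherwise, with probability at least $1-\epsilon$, the algorithm succeeds using at most $\mathrm{tow}(\log^*n-1)<n$ samples. Stop it with an arbitrary output if it exhausts the budget. Its expected regret is then at most $2\epsilon$. ∎

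### Proof of Lemma 4.1

Let $n_0=3$ and $n_{k+1}=2^{n_k}-1$, so that $n_k\ge\mathrm{tow}(k)+2$. A selector restricts to any initial segment, so it suffices to build a selector $\Phi_k$ on $[n_k]$. Let $\Lambda_k$ be its Lipschitz constant. The identity is a selector on $[3]$ with $\Lambda_0\le2$.

Suppose $\Phi_k$ is given, and set $\tau=1/(4(k+2)^2)$. Let $P$ be a distribution on $[n_{k+1}]$. For integers $x$, define
$$q(x)=\min\{P(\le x),\,P(\ge x),\,\tfrac12\}.$$
This function vanishes outside the hull and equals $\frac12$ at a median of $P$. Its superlevel sets are intervals, and each value $q(x)$ is 1-Lipschitz in $P$ with respect to $\Delta$.

*Choosing a scale.* Let $G(i)$ be the maximum of $\min_{x\in I}q(x)$ over intervals $I$ of $2^i$ integers. Then $G$ is nonincreasing, $G(0)=\frac12$ and $G(n_k)=0$. Define a distribution $P'$ on $[n_k]$ by
$$P'(\ge i)=\mathrm{clip}\Big(\frac{G(i)-\tau}{1/2-2\tau}\Big).$$
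Each $G(i)$ is 1-Lipschitz, so $\Delta(P',Q')\le\frac2{1-4\tau}\Delta(P,Q)$. Draw $i\sim\Phi_k(P')$. Since $i$ lies in the hull of the support of $P'$, we have $P'(\ge i)>0$ and $P'(\ge i+1)<1$. That is,
$$G(i)>\tau,\qquad G(i+1)<\tfrac12-\tau.\tag{5}$$

*Choosing a point.* Output a multiple $x$ of $2^i$ with probability proportional to
$$u(x)=\min\Big\{q(x),\ \Big[\max_{|y-x|<2^i}q(y)-\tfrac12+\tau\Big]_+\Big\}.$$
These weights vanish outside the hull, and each is 1-Lipschitz in $P$.

The total weight is at least $\tau$. Indeed, by (5), the interval $\{q>\tau\}$ has at least $2^i$ points. It contains a median, and hence also a multiple $x$ of $2^i$ at distance less than $2^i$ from that median. This $x$ has $u(x)=\tau$.

At most four weights are nonzero. Indeed, by (5), the interval $\{q>\frac12-\tau\}$ has fewer than $2^{i+1}$ points. The integers at distance less than $2^i$ from it form an interval with fewer than $4\cdot2^i$ points.

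*The constant.* For two inputs $P,Q$, couple their scales optimally. When the scales agree, (5) holds for both inputs, so by (1) the output distributions are within $8\Delta(P,Q)/\tau$. Hence
$$\Lambda_{k+1}\le\frac{2\Lambda_k}{1-(k+2)^{-2}}+32(k+2)^2.$$
Since $\prod_{k\ge0}(1-(k+2)^{-2})=\frac12$ and $\sum_{k\ge0}(k+2)^22^{-k}=22$, we obtain $\Lambda_k/2^k\le2(2+16\cdot22)=708$. ∎

### Proof of Theorem 4.1

*Thresholds.* The binary class $(s,a)\mapsto I(h(s)=a)$ also has infinite Littlestone dimension. By (F4), there are arbitrarily long sequences $h_i$ and $(s_j,a_j)$ with $h_i(s_j)=a_j$ exactly when $j\le i$. Color each pair $i<j$ by $(a_i,h_i(s_j))$ and apply (F3). We obtain two distinct actions $a,b$ and an arbitrarily long ordered list of states on which $\Pi$ realizes every rule of the form "$a$ up to a given position, then $b$."

*The hidden tests.* Let $N=n+2$. Let $Q\ge2$ be a large integer, fixed below, and put $H=2Q^N$. Identify such a list of states with the integers in $[-2^H,2^{H+1})$. Draw an integer $\theta$ uniformly from $[0,2^H)$. The expert is a member of $\Pi$ that plays $a$ at listed states below $\theta$ and $b$ at the other listed states.

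Independently, for $j\in[N]$, draw $G_j$ uniformly from $\{1,\dots,Q^{N-j}\}$. Put $z_j=G_0+\dots+G_j\le H$ and $z_{-1}=0$. A *cell of depth $z$* is an interval of $2^{H-z}$ integers that starts at a multiple of its length. Let $I_z$ be the cell of depth $z$ containing $\theta$.

The test $U_j$ is the uniform distribution on the two cells of depth $z_j$ immediately to the left and right of $I_{z_j}$. The expert plays $a$ on the left cell and $b$ on the right cell. Let $e_j(\pi)$ be the error rate of $\pi$ on $U_j$. It is 1-Lipschitz in $\pi$.

Let $\mathcal H_t=(z_0,\dots,z_{t-1},I_{z_{t-1}})$. This determines the labeled tests $U_j$ for $j<t$. Given $\mathcal H_t$, the threshold $\theta$ is uniform in $I_{z_{t-1}}$ and independent of $G_t,G_{t+1},\dots$

**Claim.** *Fix $t\le n$ and a rule $g$ determined by $\mathcal H_t$, with resulting policy $\pi$. With probability $1-O(N/Q)$, there is a number $\alpha$ such that $|e_i(\pi)-\alpha|\le\frac1{20}$ for all $i\ge t$, and such that $\alpha\ge\frac12$ if $g$ ignores the expert.*

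To prove the claim, condition on $\mathcal H_t$. Let $f_a(s)=1-g(a\mid s,a)$ and $f_b(s)=1-g(b\mid s,b)$. Then $e_i(\pi)$ is the mean of two numbers: the average of $f_a$ on the left cell of $U_i$, and the average of $f_b$ on its right cell.

Set $W=2Q^{N-t-1}\ge2Q$ and $y=\max\{z_t-W,z_{t-1}\}$. Let $\alpha$ be the average of $(f_a+f_b)/2$ on $I_y$. If $g$ ignores the expert, then $f_a+f_b\ge1$, so $\alpha\ge\frac12$.

The averages $X_z$ of $f_a$ on $I_z$, for $z\ge z_{t-1}$, form a martingale in $[0,1]$ that is independent of the remaining gaps. Its increments are orthogonal, and their second moments sum to at most one. For $i\ge t$ we have $z_i\le z_t+W$. A given increment therefore lies between depths $y$ and $z_i$ with probability at most $2W/Q^{N-t}=4/Q$. Hence
$$\mathbb E(X_{z_i}-X_y)^2\le4/Q,\qquad\Pr\big(|X_{z_i}-X_y|>\tfrac1{20}\big)\le1600/Q.$$

Given the gaps and $I_y$, the cell $I_{z_i}$ is uniform among the cells of its depth inside $I_y$. So is its cyclic left neighbor inside $I_y$, whose average therefore obeys the same bound. The cyclic neighbor is the true left neighbor unless $I_{z_i}$ is the first cell. That event has probability at most $\Pr(G_t<W)+2^{-W}=O(1/Q)$. The same argument applies to $f_b$ and the right neighbor. A union bound over $i$ proves the claim.

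*The system.* Let $k=\log^*n$, and take the selector $\Phi$ on $[N]$ from Lemma 4.1. For a policy $\pi$, define a distribution $P_\pi$ on $[N]$ and a weight $\psi(\pi)$ by
$$P_\pi(\le j)=\mathrm{clip}\Big(10\min_{i\ge j}e_i(\pi)-1\Big)\quad(j\le N-2),\qquad\psi(\pi)=\mathrm{clip}\big(10\,e_{N-1}(\pi)-3\big).$$
Let $\mu_\pi$ be the mixture of the tests $U_J$ with $J\sim\Phi(P_\pi)$. Put $\beta=\min\{1,L/(7100\cdot2^k)\}$.

The system flips a coin that lands heads with probability $\beta\psi(\pi)$. On heads it draws a state from $\mu_\pi$. On tails it shows the state $-1$, whose label is always $a$. Both $P_\pi$ and $\psi(\pi)$ are 10-Lipschitz in $\pi$, so the sensitivity is at most $\beta(10+7080\cdot2^k)\le L$.

Suppose that $t\le n$ and
$$e_i(\pi)\ge\tfrac15\quad\text{for all }i\ge t.\tag{6}$$
Then $P_\pi(\le t)=1$, and for $j<t$ the minimum defining $P_\pi(\le j)$ may be restricted to $j\le i<t$. Thus $J\le t$, and the labeled distribution $\mu_\pi$ is determined by the deployed rule and $\mathcal H_{t+1}$. Also $P_\pi(\le J)>0$, so $e_J(\pi)>\frac1{10}$.

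*What the learner sees.* Fix the learner's random choices. Number its deployed rules $g_0,\dots,g_{n-1}$, and let $g_n$ be a policy drawn from its output. We may give it extra information: at each deployment it sees the coin and, on heads, the whole labeled distribution $\mu_\pi$.

There are at most $(2A)^n$ lists of coin outcomes and query answers. For each list, consider a simulated run that uses those outcomes and answers. On heads at deployment $t$, the simulation returns the distribution computed as if (6) held. If the answers are inconsistent, the learner may behave in any fixed way.

By induction, in each simulated run the rule $g_t$ is determined by $\mathcal H_t$. Choose $Q$ so large that, with probability at least $0.99$, the conclusion of the claim holds for every $t\le n$ in every simulated run.

On this event, the real run equals the simulated run that has the same coin outcomes and query answers. To see this, suppose that they agree before deployment $t$. On tails they continue to agree. On heads we must have $\psi(\pi)>0$, so $e_{N-1}(\pi)>\frac3{10}$. By the claim, the errors $e_i(\pi)$ for $i\ge t$ differ by at most $\frac1{10}$. Hence (6) holds, and the simulated response is correct.

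The final policy $g_n$ ignores the expert, so on the same event its errors satisfy $e_i\ge0.45$ for all $i\ge n$. It therefore has $\psi=1$ and satisfies (6), and its error on its own distribution is at least $\beta/10$. The expected regret, averaged over the learner's choices, $\theta$ and the gaps, is thus at least $0.099\beta\ge\beta/11$. Some fixed choice of $\theta$ and the gaps satisfies the same bound. ∎

### Proof of Theorem 2.1

Use the tests from the preceding proof, and put $\beta=\min\{1,L/(2K)\}$. Call a policy a *grid policy* if its action probabilities are multiples of $1/K$. For a grid policy $p$, let $J(p)$ be the least $j\in[N]$ such that $e_i(p)\ge\frac25$ for all $i\ge j$. Set $J(p)=0$ if there is no such $j$.

Distinct grid policies are at least $1/K$ apart. For any policy $\pi$, at most one grid policy $p$ therefore has positive weight $\phi_p(\pi)=[1-2K\|\pi-p\|]_+$. The system draws from $U_{J(p)}$ with probability $\beta\phi_p(\pi)$, and otherwise shows the state $-1$.

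Each $\phi_p$ is $2K$-Lipschitz. If $\phi_p(\pi)$ and $\phi_{p'}(\pi')$ are both positive with $p\ne p'$, the triangle inequality bounds their sum by $2K\|\pi-\pi'\|$. The sensitivity is thus at most $2K\beta\le L$.

The learner deploys only grid policies and does not execute the expert. Repeat the simulation argument, with (6) replaced by the condition $e_i\ge\frac25$ for all $i\ge t$, which the claim guarantees for such policies. Under this condition, $J\le t$, the value of $J$ is determined by the policy and $\mathcal H_t$, and $e_J\ge\frac25$. The expected regret is therefore at least $0.99\cdot\frac25\beta\ge\beta/3$. ∎

### Proof of Theorem 5.1

Write $d_j=d_{h_j}$ and $d^*=d_{\pi^*}$. Define
$$S_j=\{s:d_j(s)\ge\kappa\,d^*(s)\},\qquad E_j=S_j\cap\{s:h_j(s)\ne\pi^*(s)\}.$$
The complement of $S_j$ has $d_j$-mass at most $\kappa$.

Let $\pi'$ agree with $h_j$ on $S_j$ and with $\pi^*$ elsewhere. Applying local sensitivity once at $h_j$ and once at $\pi^*$ gives
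$$\mathrm{TV}(d_j,d_{\pi'})\le L\kappa,\qquad\mathrm{TV}(d^*,d_{\pi'})\le L\,d^*(E_j).$$
Therefore
$$\ell(h_j;h_j)\le\kappa+d_j(E_j)\le(L+1)\big(\kappa+d^*(E_j)\big).$$
If $\ell(h_j;h_j)>\epsilon$, it follows that $d^*(E_j)>\kappa$. On the other hand, $d^*\le d_i/\kappa$ on $S_i$, so
$$d^*\Big(E_j\cap\bigcup_{i<j}S_i\Big)\le\frac1\kappa\sum_{i<j}\ell(h_j;h_i)\le\frac\kappa2.$$
Since $E_j\subseteq S_j$, each such round increases the $d^*$-mass of $\bigcup_{i\le j}S_i$ by more than $\kappa/2$. This cannot happen in all of the first $\lceil2/\kappa\rceil$ rounds. ∎
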